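\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\fH}{f_{\mathcal{H}}}
\newcommand{\Cw}{\widehat{C}^{(w)}}
\DeclareMathOperator{\trace}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Optimal Rates for\\ Decentralised Learning with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit a theorem of Richards, Rebeschini and Rosasco on Distributed Gradient Descent with Random Features. It states that, with high probability, every agent in a network attains the minimax rate for the pooled sample, using as many iterations and features as a single machine. The original proof expands the iterates over paths in the network, bounds five error terms, and imports the analysis of single machine Gradient Descent. We give a short proof that quotes only two standard concentration inequalities. In a regularised prediction norm, the error caused by the agents' differing covariance matrices is at most half of the quantity being bounded, so it can be absorbed. What remains is a weighted sum of independent vectors. The proof also weakens the hypotheses. The restriction $r+\gamma>1$ on the source and capacity exponents disappears, and in the basic case each of $n$ agents needs about $n/(1-\sigma_2)^2$ samples instead of $n^3/(1-\sigma_2)^4$, where $1-\sigma_2$ is the spectral gap.
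\end{abstract}

\section{Introduction}

In decentralised regression, $n$ agents each hold $m$ samples from a common distribution and exchange messages only with their neighbours in a graph. Each would like to predict as well as a machine holding all $nm$ samples. Distributed Gradient Descent \cite{NO09} pursues this goal by alternating local gradient steps with local averaging. For kernel methods, Random Features \cite{RahimiRecht} supply the shared finite dimensional coordinates in which the averaging takes place.

Richards, Rebeschini and Rosasco \cite{RRR20} proved that this combination attains the minimax rate \cite{CDV07} on any connected network, once $m$ is large enough. Their argument develops that of Richards and Rebeschini \cite{RR19}. It compares each agent with single machine Gradient Descent, whose error is known from \cite{CRR18,RudiRosasco}. The comparison is difficult because the agents have different empirical covariance matrices, which do not commute. Both \cite{RR19} and \cite{RRR20} deal with this by estimating products of these matrices along paths in the graph. The resulting Residual Network Error takes up most of the proof in \cite{RRR20} and is the source of its most restrictive hypotheses.

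Later work has treated Nystr\"om approximation \cite{LL23}, robust losses \cite{YSZ25} and quantile regression \cite{CWLZ26}. The analysis in \cite{YSZ25} retains the comparison with a single machine, a cut at the mixing time and the restriction $r+\gamma>1$. We are not aware of an earlier simplification of the proof in \cite{RRR20}.

\subsection{Contributions}

We prove the main theorem of \cite{RRR20}, in both its basic and refined forms, by a direct comparison with population Gradient Descent.

\begin{itemize}
\item \textbf{No Expansion over Paths}: The analysis of the Residual Network Error is replaced by one inequality of the form $D\le \text{noise}+D/2$ (Lemma \ref{lem:absorb}).
\item \textbf{No Single Machine Analysis}: One variance calculation gives the sample error and the network error together, with no cut at the mixing time (Lemma \ref{lem:samples}). The required facts about Random Features are proved in full (Lemma \ref{lem:features}). These three lemmas take the place of the fourteen in \cite{RRR20} and of the results imported there.
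\item \textbf{Weaker Hypotheses}: The residual term is absent from our bound (Theorem \ref{thm:general}). The condition $r+\gamma>1$ and the sample size requirement attached to it are therefore not needed (Theorems \ref{thm:basic} and \ref{thm:refined}).
\end{itemize}

The ingredients have precedents, which are credited in Remark \ref{rem:credit} of Appendix \ref{app:remarks}. Section \ref{sec:setup} fixes the setting and Section \ref{sec:results} states the theorems. Section \ref{sec:decomp} contains the central argument, and Appendices \ref{app:setup} to \ref{app:final} complete the proof.

\section{Setup}
\label{sec:setup}

We recall the learning problem and the algorithm of \cite{RRR20}.

\subsection{Kernel Regression and Feature Maps}

Let $\rho$ be a distribution on $X\times\mathbb{R}$ with marginal $\rho_X$, and let $\mathcal{E}(f)=\int (f(x)-y)^2d\rho(x,y)$ be the risk. The space $L^2(X,\rho_X)$, taken to be separable as usual, has norm $\|\cdot\|_\rho$. Given a probability space $(\Omega,\pi)$ and a function $\psi:X\times\Omega\to\mathbb{R}$, consider the kernel and integral operator
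\[
K(x,x')=\int\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega),
\qquad
Lf(x)=\int K(x,x')f(x')\,d\rho_X(x').
\]
Write $\mathcal{H}$ for the Reproducing Kernel Hilbert Space of $K$. The agents share the feature map
\[
\phi(x)=M^{-1/2}\big(\psi(x,\omega_1),\dots,\psi(x,\omega_M)\big)\in\mathbb{R}^M .
\]

\subsection{Distributed Gradient Descent}

The agents form a set $V$ of size $n$. Agent $w$ holds $(x_{i,w},y_{i,w})_{i=1}^m$, and all $nm$ points are independent with law $\rho$. Communication is through a doubly stochastic matrix $P$ supported on the network. Starting from $\theta_{1,v}=0$, with step size $\eta>0$, the agents compute
\begin{equation}
\label{eq:dgd}
\theta_{s+1,v}=\sum_{w\in V}P_{vw}\Big(\theta_{s,w}+\frac{\eta}{m}\sum_{i=1}^m\big(y_{i,w}-\langle\theta_{s,w},\phi(x_{i,w})\rangle\big)\phi(x_{i,w})\Big),
\end{equation}
and agent $v$ predicts with $\widehat f_{s,v}=\langle\theta_{s,v},\phi(\cdot)\rangle$. We assume that $\sigma_2:=\|P-\frac1n\mathbf{1}\mathbf{1}^\top\|<1$. For symmetric $P$ this is the second largest eigenvalue in modulus (see Remark \ref{rem:conventions}). As $P^k-\frac1n\mathbf{1}\mathbf{1}^\top=(P-\frac1n\mathbf{1}\mathbf{1}^\top)^k$ for $k\ge1$, every row $a$ of $P^k$ satisfies
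\begin{equation}
\label{eq:row}
\|a\|^2=\tfrac1n+\big\|a-\tfrac1n\mathbf{1}\big\|^2\le\tfrac1n+\sigma_2^{2k}.
\end{equation}

\paragraph{Notation} We use $\|\cdot\|$ for Euclidean and operator norms, and $A_\mu=A+\mu I$ for an operator $A$. The letter $c$ stands for constants that depend only on $\kappa,B,p,Q,R$ in the assumptions below. As in \cite{RRR20}, the symbols $\lesssim,\gtrsim,\simeq$ hide constants and logarithmic factors. Appendix \ref{app:final} gives explicit choices for the factors hidden in hypotheses.

\section{Main Results}
\label{sec:results}

Section \ref{sec:basic} treats the basic case, and Section \ref{sec:refined} adds source and capacity conditions. The five assumptions are those of \cite{RRR20}.

\subsection{Basic Result}
\label{sec:basic}

\begin{assumption}
\label{ass:features}
The parameters $\omega_1,\dots,\omega_M$ are independent draws from $\pi$, independent of the data.
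\end{assumption}

\begin{assumption}
\label{ass:bounded}
The map $\psi$ is continuous, and $|\psi|\le\kappa$ everywhere for some $\kappa\ge1$.
\end{assumption}

\begin{assumption}
\label{ass:attain}
The risk $\mathcal{E}$ has a minimiser $\fH$ over $\mathcal{H}$.
\end{assumption}

\begin{assumption}
\label{ass:moment}
For some $B>0$ and $p>1$, almost surely $\E[y^{2q}\mid x]\le q!\,B^qp$ for all $q\in\mathbb{N}$.
\end{assumption}

\begin{theorem}[Basic Case]
\label{thm:basic}
Let Assumptions \ref{ass:features} to \ref{ass:moment} hold, with $\delta\in(0,1)$, $\eta\kappa^2\le1$ and $\eta\simeq1$. If
\[
m\gtrsim\frac{n}{(1-\sigma_2)^2},\qquad M\simeq\sqrt{nm},\qquad t=\lceil\sqrt{nm}\,\rceil,
\]
then with probability at least $1-\delta$ all $v\in V$ satisfy $\mathcal{E}(\widehat f_{t+1,v})-\mathcal{E}(\fH)\lesssim 1/\sqrt{nm}$.
\end{theorem}

Theorem 1 of \cite{RRR20} reaches this conclusion under $m\gtrsim n^3/(1-\sigma_2)^4$. On an expander, a grid and a cycle, the requirement on $m$ falls from $n^3$, $n^7$ and $n^{11}$ to $n$, $n^3$ and $n^5$ respectively.

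\subsection{Refined Result}
\label{sec:refined}

\begin{assumption}
\label{ass:source}
There are $Q>0$ and $\gamma\in[0,1]$ with $\mathcal{N}(\mu):=\trace(LL_\mu^{-1})\le Q^2\mu^{-\gamma}$ for all $\mu>0$. In addition, $\fH=L^rg$ for some $r\in[1/2,1]$ and some $g$ with $\|g\|_\rho\le R$.
\end{assumption}

\begin{theorem}[Refined]
\label{thm:refined}
Let Assumptions \ref{ass:features} to \ref{ass:source} hold, with $\gamma>0$, $\delta\in(0,1)$, $\eta\kappa^2\le1$ and $\eta\simeq1$. If
\[
m\gtrsim\frac{n^{2r/\gamma}}{(1-\sigma_2)^{2r+\gamma}},\qquad
M\simeq(nm)^{\frac{1+\gamma(2r-1)}{2r+\gamma}},\qquad
t=\big\lceil(nm)^{\frac1{2r+\gamma}}\big\rceil,
\]
then with probability at least $1-\delta$ all $v\in V$ satisfy
\[
\mathcal{E}(\widehat f_{t+1,v})-\mathcal{E}(\fH)\lesssim(nm)^{-\frac{2r}{2r+\gamma}}.
\]
\end{theorem}

Theorem 2 of \cite{RRR20} has the same $M$, $t$ and rate. It assumes $r+\gamma>1$, which forces $\gamma>0$, and
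\begin{equation}
\label{eq:old}
m\gtrsim\max\Big\{(t^\star)^{\frac{(1+\gamma)(2r+\gamma)}{2(r+\gamma-1)}}n^{\frac{r+1}{r+\gamma-1}},\ (t^\star)^{\max\{2,\,2r+\gamma\}}n^{\frac{2r}{\gamma}}\Big\},
\qquad t^\star\simeq\frac1{1-\sigma_2}.
\end{equation}
The second entry alone implies our condition on $m$, so Theorem \ref{thm:refined} contains that theorem. Both results above are obtained by tuning the following bound.

\begin{theorem}[General Bound]
\label{thm:general}
Let Assumptions \ref{ass:features} to \ref{ass:source} hold, with $\delta\in(0,1)$ and $\eta\kappa^2\le1\le\eta t$. Put $\ell=2\log(4nmMt/\delta)$ and suppose that
\begin{equation}
\label{eq:sizes}
M\ge96\,\kappa^2\eta t\,\ell,\qquad m\ge384\,\kappa^2\eta t\,\ell^3 .
\end{equation}
Then with probability at least $1-\delta$ all $v\in V$ satisfy
\[
\mathcal{E}(\widehat f_{t+1,v})-\mathcal{E}(\fH)\le
\underbrace{c\,\ell^3\Big(\frac{(\eta t)^\gamma}{nm}+\frac{\eta^\gamma}{m(1-\sigma_2)^\gamma}\Big)}_{\text{Sample and Network Error}}
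+\underbrace{\frac{c\,\ell}{M(\eta t)^{(1-\gamma)(2r-1)}}+\frac{c}{(\eta t)^{2r}}}_{\text{Approximation Error}} .
\]
\end{theorem}

The corresponding bound in \cite[Theorem 3]{RRR20} also contains the residual term $(\eta t)^2(\eta t^\star)^{1+\gamma}/m^2$ and higher order terms. Its proof needs a condition on $M$ of the same order as ours. We do not treat values of $m$ that violate \eqref{eq:sizes}. For those the residual term is $\gtrsim1$, so that bound gives no rate either.

\section{Error Decomposition and Central Argument}
\label{sec:decomp}

Section \ref{sec:split} splits the error in two. Section \ref{sec:absorb} reduces the data dependent part to two random quantities, and Section \ref{sec:rest} describes how these are bounded. We work under the hypotheses of Theorem \ref{thm:general} and set
\[
\lambda_k=\frac1{\eta k}\quad(1\le k\le t),\qquad\lambda=\lambda_t .
\]

\subsection{Error Decomposition}
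\label{sec:split}

Define $S:\mathbb{R}^M\to L^2(X,\rho_X)$ by $Su=\langle u,\phi(\cdot)\rangle$. The population and local covariance matrices are
\[
C=S^*S=\int\phi(x)\phi(x)^\top d\rho_X(x),\qquad
\Cw=\frac1m\sum_{i=1}^m\phi(x_{i,w})\phi(x_{i,w})^\top .
\]
Since $\|\phi(x)\|\le\kappa$, we have $0\preceq\eta C\preceq I$. Population Gradient Descent is the sequence
\[
u_1=0,\qquad u_{s+1}=u_s+\eta\int\zeta_s\,d\rho,\qquad\text{where }\ \zeta_s(x,y)=\big(y-\langle u_s,\phi(x)\rangle\big)\phi(x).
\]
It depends on the features but not on the data. With $e_{s,v}=\theta_{s,v}-u_s$,
\begin{equation}
\label{eq:split}
\widehat f_{t+1,v}-\fH=\underbrace{Se_{t+1,v}}_{\text{Sample and Network Error}}+\underbrace{Su_{t+1}-\fH}_{\text{Approximation Error}} .
\end{equation}

\subsection{Absorbing the Residual}
\label{sec:absorb}

Let $N_{s,w}=\frac1m\sum_{i=1}^m\zeta_s(x_{i,w},y_{i,w})-\int\zeta_s\,d\rho$ be the gradient noise of agent $w$ at $u_s$, and define
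\[
\varepsilon=\max_{w\in V}\big\|C_\lambda^{-1/2}(C-\Cw)C_\lambda^{-1/2}\big\|,
\qquad
\nu=\max_{s,k\le t,\ v\in V}\Big\|C_{\lambda_k}^{-1/2}\sum_{w\in V}(P^k)_{vw}N_{s,w}\Big\| .
\]
The following lemma is deterministic.

\begin{lemma}[Absorption]
\label{lem:absorb}
If $\varepsilon\le1/(4\ell)$, then $\|Se_{t+1,v}\|_\rho\le4\ell\nu$ for all $v\in V$.
\end{lemma}

\begin{proof}
Subtract the recursion for $u_s$ from \eqref{eq:dgd}. The rows of $P$ sum to one, so
\[
e_{s+1,v}=\sum_{w}P_{vw}\Big((I-\eta C)e_{s,w}+\eta N_{s,w}+\eta(C-\Cw)e_{s,w}\Big).
\]
The matrix $I-\eta C$ is the same for every agent. Since $e_{1,v}=0$, iteration gives
\begin{equation}
\label{eq:unroll}
e_{s+1,v}=\sum_{k=1}^{s}\eta(I-\eta C)^{k-1}\sum_{w}(P^k)_{vw}\Big(N_{s+1-k,w}+(C-\Cw)e_{s+1-k,w}\Big).
\end{equation}
For $k\le t$ we have $\lambda\le\lambda_k$. Also $kz(1-z)^{k-1}\le1$ on $[0,1]$, being a binomial probability. Hence
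\begin{equation}
\label{eq:smooth}
\eta\big\|C_\lambda^{1/2}(I-\eta C)^{k-1}C_{\lambda_k}^{1/2}\big\|\le\max_{0\le z\le1}\Big(z+\frac1k\Big)(1-z)^{k-1}\le\frac2k .
\end{equation}
Let $D=\max_{s\le t+1,\,v\in V}\|C_\lambda^{1/2}e_{s,v}\|$. For all $s,k\le t$ and $w\in V$,
\[
\big\|C_{\lambda_k}^{-1/2}(C-\Cw)e_{s,w}\big\|\le\big\|C_{\lambda}^{-1/2}(C-\Cw)e_{s,w}\big\|\le\varepsilon D .
\]
Multiply \eqref{eq:unroll} by $C_\lambda^{1/2}$, insert $C_{\lambda_k}^{1/2}C_{\lambda_k}^{-1/2}$ before the sum over $w$, and apply \eqref{eq:smooth}. The rows of $P^k$ are probability vectors and $\sum_{k\le t}1/k\le1+\log t\le\ell$, so
\[
D\le\sum_{k=1}^t\frac2k(\nu+\varepsilon D)\le2\ell\nu+\frac D2 .
\]
Therefore $\|Se_{t+1,v}\|_\rho=\|C^{1/2}e_{t+1,v}\|\le D\le4\ell\nu$.
\end{proof}

\subsection{The Remaining Estimates}
\label{sec:rest}

The distributed iterates play no further part. The bound on $\varepsilon$ is ordinary concentration of a covariance matrix. Given the features, each vector in the definition of $\nu$ is a sum of $nm$ independent centred terms. By \eqref{eq:row} and the capacity condition, its variance is at most of order
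\[
\frac{(\eta k)^\gamma}{m}\sum_{w}(P^k)_{vw}^2\le\frac{(\eta k)^\gamma}{nm}+\frac{(\eta k)^\gamma\sigma_2^{2k}}{m}.
\]
Maximising over $k\le t$ turns these two terms into the sample error and the network error of Theorem \ref{thm:general}. This calculation is carried out in Appendix \ref{app:samples}. The Approximation Error involves neither the data nor the network, and is bounded in Appendix \ref{app:features}.

\section{Conclusion}

Once each agent can estimate the covariance at resolution $1/(\eta t)$, the differences between local covariances cost only a factor of two in the bound on $D$. This gives a short proof of the theorem of \cite{RRR20} under weaker hypotheses. We have not optimised the logarithmic factors, and we do not claim that the remaining condition on $m$ is necessary.

\appendix

\section{Remarks}
\label{app:remarks}

\begin{remark}[Origin of the Ideas]
\label{rem:credit}
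Centring at the population iterates, the noise $N_{s,w}$ and spectral estimates like \eqref{eq:smooth} come from \cite{LR17,RR19,RRR20}. Treating an empirical covariance as a perturbation of the population one is standard in stochastic approximation \cite{BM13}, and is done along each path in \cite{RR19,RRR20}. There the perturbation is normalised on one side only. The two-sided quantity $\varepsilon$ is familiar from \cite{RudiRosasco}, and relative covariance errors serve as contraction factors for a method with a central server in \cite{LWZ20}. Measuring the benefit of gossip by squared weights is close to the effective number of neighbours of \cite{VHJ22}. Our contribution is to close the recursion for all agents and times at once in the norm $\|C_\lambda^{1/2}\cdot\|$, with noise of age $k$ measured at scale $\lambda_k$.

The estimates in Lemma \ref{lem:features} are known in substance \cite{RudiRosasco,CRR18,NM23}, and our proof follows the operator comparison used in those works. In part (c), a single cut of the spectrum replaces their operator interpolation.
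\end{remark}

\begin{remark}[Conventions]
\label{rem:conventions}
In \cite{RRR20}, $\sigma_2$ is described as an eigenvalue, following \cite{RR19} where $P$ is symmetric. Our proof uses $\sigma_2$ only through the inequality $\|a-\frac1n\mathbf{1}\|\le\sigma_2^k$ in \eqref{eq:row}, on which \cite[Lemma 5]{RRR20} also rests. So we ask nothing more of $P$.

Nor does recovering the theorem of \cite{RRR20} depend on which logarithms are hidden in \eqref{eq:old}. With $T=(nm)^{1/(2r+\gamma)}$, the first entry of \eqref{eq:old} gives $m\gtrsim T^{1+r}$. This exceeds our requirement on $m$ in \eqref{eq:sizes} by a power of $nm$.
\end{remark}

\section{Analysis Setup}
\label{app:setup}

This appendix states the two quoted inequalities and records some elementary identities.

\subsection{Concentration Inequalities}

Both facts concern random vectors in a separable Hilbert space.

\begin{fact}[Bernstein's Inequality \cite{PS86,Pin94}]
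\label{fact:bern}
Let $\xi_1,\dots,\xi_J$ be independent, with $\sum_j\E\|\xi_j\|^q\le\frac12q!\,\alpha^2\beta^{q-2}$ for all integers $q\ge2$. Then with probability at least $1-2e^{-\ell}$,
\[
\Big\|\sum_j(\xi_j-\E\xi_j)\Big\|\le3\alpha\sqrt\ell+4\beta\ell .
\]
The hypothesis holds in particular when $\|\xi_j\|\le\beta$ and $\sum_j\E\|\xi_j\|^2\le\alpha^2$.
\end{fact}

The usual form is the tail bound $2\exp(-z^2/(2\alpha^2+2\beta z))$ at level $z$ for centred vectors, a consequence of \cite[Theorem 3.1]{Pin94}. Centring at most doubles $\alpha$ and $\beta$, which gives the form above.

\begin{fact}[{Covariance Concentration \cite[Lemma 1 and the comment after it]{Oli10}}]
\label{fact:cov}
Let $Y_1,\dots,Y_J$ be i.i.d., with $\|Y_1\|^2\le U$ and $\|\E[Y_1\otimes Y_1]\|\le1$. If $0<z\le1$ and $J\ge24U\ell/z^2$, then with probability at least $1-4J^2e^{-\ell}$,
\[
\Big\|\frac1J\sum_jY_j\otimes Y_j-\E[Y_1\otimes Y_1]\Big\|\le z .
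\]
\end{fact}

\subsection{Operators and Excess Risk}

Write $\psi_j=\psi(\cdot,\omega_j)$, so that $\|\psi_j\|_\rho\le\kappa$ and $\E[\psi_j\otimes\psi_j]=L$. Let
\[
L_M=SS^*=\frac1M\sum_{j=1}^M\psi_j\otimes\psi_j,\qquad L_{M,\mu}=L_M+\mu I .
\]
Both $L$ and $L_M$ have norm at most $\kappa^2$, and $L_M$ has the same nonzero eigenvalues as $C$.

Let $f_\rho(x)=\E[y\mid x]$ and $f_\perp=f_\rho-\fH$. By Assumption \ref{ass:attain}, $f_\perp$ is orthogonal in $L^2(X,\rho_X)$ to $\mathcal{H}$, and so to each $K(x,\cdot)$. Thus $\E\langle\psi_j,f_\perp\rangle_\rho^2=\langle f_\perp,Lf_\perp\rangle_\rho=0$, and $S^*f_\perp=0$ almost surely. It follows that, for all $u\in\mathbb{R}^M$ and $s\ge1$,
\begin{equation}
\label{eq:risk}
\mathcal{E}(Su)-\mathcal{E}(\fH)=\|Su-\fH\|_\rho^2,\qquad u_{s+1}=u_s+\eta S^*(\fH-Su_s).
\end{equation}
Finally, \eqref{eq:sizes} and $\eta t\ge1$ imply that, for $k\le t$,
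\begin{equation}
\label{eq:small}
\frac{\kappa^2\eta k\,\ell}{\min\{m,M\}}\le\frac kt\le\Big(\frac kt\Big)^\gamma\le(\eta k)^\gamma .
\end{equation}

\section{Approximation Error}
\label{app:features}

In this appendix only the features are random.

\begin{lemma}[Features]
\label{lem:features}
With probability at least $1-(4M^2+2t+2)e^{-\ell}$, the following hold:
\begin{itemize}
\item[(a)] $d_k:=\trace(CC_{\lambda_k}^{-1})\le c(\eta k)^\gamma$ for all $k\le t$;
\item[(b)] $\|u_s\|\le2R\kappa^{2r-1}$ for all $s\le t+1$;
\item[(c)] $\|Su_{t+1}-\fH\|_\rho^2\le c\lambda^{2r}+c\,\ell\,\lambda^{(1-\gamma)(2r-1)}/M$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Fact \ref{fact:cov} to $Y_j=L_\lambda^{-1/2}\psi_j$, with $U=\kappa^2\eta t$ and $z=1/2$, as \eqref{eq:sizes} permits. It gives $L-L_M\preceq\frac12L_\lambda$. For every $\mu\ge\lambda$ we then have $L_{M,\mu}\succeq\frac12L_\mu$, that is,
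\begin{equation}
\label{eq:compare}
L_{M,\mu}^{-1}\preceq2L_\mu^{-1}.
\end{equation}
We use Fact \ref{fact:bern} $t$ times in (a) and once in (c), which accounts for the stated probability.

\medskip\noindent(a) By \eqref{eq:compare},
\[
d_k=\frac1M\sum_j\langle\psi_j,L_{M,\lambda_k}^{-1}\psi_j\rangle_\rho\le2\sum_j\xi_j,
\qquad\xi_j=\frac1M\langle\psi_j,L_{\lambda_k}^{-1}\psi_j\rangle_\rho .
\]
The $\xi_j$ lie in $[0,\beta]$ with $\beta=\kappa^2\eta k/M$, and their means sum to $\mathcal{N}(\lambda_k)\le Q^2(\eta k)^\gamma$. So Fact \ref{fact:bern} applies with $\alpha^2=\beta Q^2(\eta k)^\gamma$. Since $\beta\ell\le(\eta k)^\gamma$ by \eqref{eq:small}, it gives $\sum_j\xi_j\le(Q^2+3Q+4)(\eta k)^\gamma$.

\medskip\noindent(b) By \eqref{eq:risk}, $u_{s+1}=S^*G(L_M)\fH$ with $G(z)=\eta\sum_{i=0}^{s-1}(1-\eta z)^i$. For $s\le t$ and $z\in[0,\kappa^2]$ we have $zG(z)\le1$ and $0\le\lambda G(z)\le1$, so $zG(z)^2\le G(z)\le2/(z+\lambda)$. Hence
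\[
\|u_{s+1}\|^2\le2\langle\fH,L_{M,\lambda}^{-1}\fH\rangle_\rho\le4\langle g,L^{2r}L_\lambda^{-1}g\rangle_\rho\le4R^2\kappa^{4r-2}.
\]

\medskip\noindent(c) By \eqref{eq:risk}, $\fH-Su_{t+1}=(I-\eta L_M)^t\fH$, and $0\le(1-\eta z)^t\le e^{-z/\lambda}\le\lambda/(z+\lambda)$ on $[0,\kappa^2]$. Let $h=L_\lambda^{-1}L^rg$. Then $\|h\|_\rho\le R\lambda^{r-1}$ and $\fH=L_{M,\lambda}h+(L-L_M)h$. Using $\lambda^2L_{M,\lambda}^{-2}\preceq\lambda L_{M,\lambda}^{-1}\preceq2\lambda L_\lambda^{-1}$, we get
\begin{equation}
\label{eq:bias}
\|Su_{t+1}-\fH\|_\rho\le\|\lambda L_{M,\lambda}^{-1}\fH\|_\rho\le R\lambda^r+\sqrt2\,\big\|\sqrt\lambda L_\lambda^{-1/2}(L_M-L)h\big\|_\rho .
\end{equation}
The last vector equals $\sum_j(\xi_j-\E\xi_j)$, where now
\[
\xi_j=\frac1M\langle\psi_j,h\rangle_\rho W_j,\qquad W_j=\sqrt\lambda L_\lambda^{-1/2}\psi_j .
\]
Put $\mu=\lambda^{1-\gamma}$, so that $\|W_j\|_\rho\le\kappa$ and $\E\|W_j\|_\rho^2=\lambda\mathcal{N}(\lambda)\le Q^2\mu$. Split $h=h_-+h_+$ by the spectral projections of $L$ onto $[0,\mu]$ and $(\mu,\infty)$. Since $1/2\le r\le1$,
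\[
\E\langle\psi_j,h_-\rangle_\rho^2=\langle h_-,Lh_-\rangle_\rho\le R^2\mu^{2r-1},
\qquad
\langle\psi_j,h_+\rangle_\rho^2\le\kappa^2\|h_+\|_\rho^2\le\kappa^2R^2\mu^{2r-2}.
\]
Pair the first estimate with the uniform bound on $W_j$, and the second with its second moment:
\[
\sum_j\E\|\xi_j\|_\rho^2\le\frac{2\kappa^2R^2(1+Q^2)\mu^{2r-1}}{M}=:\alpha^2 .
\]
Also $\|\xi_j\|_\rho\le\kappa^2R\lambda^{r-1}/M=:\beta$, and $\beta\ell\le R\lambda^r$ by \eqref{eq:sizes}. Fact \ref{fact:bern} bounds the last norm in \eqref{eq:bias} by $3\alpha\sqrt\ell+4R\lambda^r$, and (c) follows.
\end{proof}

\section{Sample and Network Error}
\label{app:samples}

We now hold the features fixed and use the randomness of the data.

\begin{lemma}[Samples]
\label{lem:samples}
Fix features satisfying (a) and (b) of Lemma \ref{lem:features}. With probability at least $1-(4nm^2+2nt^2)e^{-\ell}$,
\[
\varepsilon\le\frac1{4\ell}\qquad\text{and}\qquad
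\nu^2\le c\,\ell\Big(\frac{(\eta t)^\gamma}{nm}+\frac{\eta^\gamma}{m(1-\sigma_2)^\gamma}\Big).
\]
\end{lemma}

\begin{proof}
For the bound on $\varepsilon$, apply Fact \ref{fact:cov} at each of the $n$ agents to $Y_i=C_\lambda^{-1/2}\phi(x_{i,w})$, with $U=\kappa^2\eta t$ and $z=1/(4\ell)$. The required sample size is the one in \eqref{eq:sizes}.

For $\nu$, fix one of the $nt^2$ triples $(s,k,v)$ and let $a$ be row $v$ of $P^k$. Then
\[
C_{\lambda_k}^{-1/2}\sum_wa_wN_{s,w}=\sum_{i,w}(\xi_{i,w}-\E\xi_{i,w}),
\qquad
\xi_{i,w}=\frac{a_w}{m}C_{\lambda_k}^{-1/2}\zeta_s(x_{i,w},y_{i,w}),
\]
and the $\xi_{i,w}$ are independent. By (b), $|\langle u_s,\phi(x)\rangle|\le2R\kappa^2$. Assumption \ref{ass:moment} therefore gives, for $q\ge2$ and $A=2\sqrt{Bp}+4R\kappa^2$,
\[
\E\big[\,|y-\langle u_s,\phi(x)\rangle|^q\bigm|x\big]\le2^{q-1}\Big(\sqrt{q!\,B^qp}+(2R\kappa^2)^q\Big)\le\tfrac12q!\,A^q .
\]
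The variable $\|C_{\lambda_k}^{-1/2}\phi(x)\|^2$ is at most $\kappa^2\eta k$ and has mean $d_k$. As $\sum_wa_w^q\le\|a\|^q$, we obtain
\[
\sum_{i,w}\E\|\xi_{i,w}\|^q\le\tfrac12q!\,\alpha^2\beta^{q-2},
\qquad
\alpha^2=\frac{A^2\|a\|^2d_k}{m},\quad\beta=\frac{A\|a\|\kappa\sqrt{\eta k}}{m}.
\]
By (a) and \eqref{eq:small}, both $\alpha^2$ and $\beta^2\ell$ are at most $c\|a\|^2(\eta k)^\gamma/m$. Fact \ref{fact:bern}, a union bound over the triples and \eqref{eq:row} now yield
\[
\nu^2\le c\,\ell\max_{k\le t}\frac{(\eta k)^\gamma}{m}\Big(\frac1n+\sigma_2^{2k}\Big).
\]
To finish, note that $k\sigma_2^k\le\sum_{i=1}^k\sigma_2^i\le(1-\sigma_2)^{-1}$, and so $k^\gamma\sigma_2^{2k}\le(k\sigma_2^k)^\gamma\le(1-\sigma_2)^{-\gamma}$.
\end{proof}

\section{Final Bounds}
\label{app:final}

It remains to combine the three lemmas and tune the parameters.

\subsection{General Bound (Theorem \ref{thm:general})}

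The conclusions of Lemmas \ref{lem:features} and \ref{lem:samples} hold together outside an event of probability at most $14(nmMt)^2e^{-\ell}\le\delta$. When they hold, \eqref{eq:risk}, \eqref{eq:split} and Lemma \ref{lem:absorb} give, for all $v\in V$,
\[
\mathcal{E}(\widehat f_{t+1,v})-\mathcal{E}(\fH)\le32\,\ell^2\nu^2+2\|Su_{t+1}-\fH\|_\rho^2 .
\]
Insert the bound on $\nu^2$ from Lemma \ref{lem:samples} and part (c) of Lemma \ref{lem:features}. \qed

\subsection{Refined Bound (Theorem \ref{thm:refined})}

Let $T=(nm)^{1/(2r+\gamma)}$, so that $T\le t\le2T$. As $M$ and $t$ are polynomial in $nm$, both $\ell$ and $\Lambda=768\,\ell^3/\eta^3$ are at most polylogarithmic. We take the hypotheses in the explicit form
\[
m\ge\Lambda^{(2r+\gamma)/\gamma}\frac{n^{2r/\gamma}}{(1-\sigma_2)^{2r+\gamma}},
\qquad M\ge192\,\ell\,T^{1+\gamma(2r-1)} .
\]
Raise the first inequality to the power $\gamma$, multiply by $m^{2r}$ and take the $(2r+\gamma)$-th root. This gives
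\begin{equation}
\label{eq:tuned}
m\ge\Lambda\,T^{2r}(1-\sigma_2)^{-\gamma}\ge\Lambda T .
\end{equation}
Since $\kappa^2\eta t\le2T$, both conditions in \eqref{eq:sizes} hold. Also $\eta t\ge\eta m^{1/3}\ge\eta\Lambda^{1/3}\ge1$, so Theorem \ref{thm:general} applies.

Each of its four terms is $\lesssim T^{-2r}$. For the first, use $nm=T^{2r+\gamma}$. For the second, use \eqref{eq:tuned}. For the third, use $\eta t\simeq T$ and $1+\gamma(2r-1)+(1-\gamma)(2r-1)=2r$. The fourth is immediate from $\eta t\simeq T$. \qed

\subsection{Basic Case (Theorem \ref{thm:basic})}

We have $\mathcal{N}(\mu)\le\trace(L)/\mu\le\kappa^2/\mu$, and the image of $\mathcal{H}$ in $L^2(X,\rho_X)$ is the range of $L^{1/2}$. So Assumption \ref{ass:source} holds with $\gamma=1$, $Q=\kappa$ and $r=1/2$, and Theorem \ref{thm:refined} applies. \qed

\end{document}
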